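# When does discretizing while learning recover a Gaussian Bayesian network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous variables are often cut into intervals so that a discrete Bayesian network can be fitted, and this can destroy their conditional independences. The standard remedy, due to Friedman and Goldszmidt, selects the cut points and the graph together with a minimum description length score. We study whether the global optimum of this score recovers the true graph, up to Markov equivalence, as the sample size $N$ grows. The data are Gaussian, up to increasing transformations of the variables, and faithful to a graph without isolated nodes. Each variable may have up to $\sqrt N$ intervals. We prove that recovery is guaranteed when no node has more than three parents. It fails, for every faithful choice of parameters, on a five-node graph in which one node has four parents. For a general graph with at most $q$ parents per node, we give a combinatorial criterion that decides whether the probability of recovery tends to one or to zero, provided all squared correlations are below $3/(q+2)$. We also find the order of the number of intervals selected for each variable, and show that a small change in the penalty gives recovery with no restriction on parents or correlations.

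**JEL Classification:** C10, C14, C52.

**Keywords:** Bayesian networks, Consistency, Discretization, Minimum description length.

## 1 Introduction

A Bayesian network (BN) describes a joint distribution by means of a directed acyclic graph (DAG), whose missing edges stand for conditional independences. When the graph is unknown, it is commonly estimated by maximizing a penalized likelihood such as the minimum description length (MDL) score. For discrete variables this is justified by a consistency theorem: if the distribution is faithful to a DAG, then in large samples the best graphs are those equivalent to it (Haughton (1988); Chickering (2002)).

Continuous variables are often discretized so that the same methods can be used. However, two variables that are independent given $Z$ are in general dependent given the interval containing $Z$. Friedman and Goldszmidt (1996) proposed to choose the intervals and the graph jointly, with a single MDL score. Related scores are due to Monti and Cooper (1998) and Chen et al. (2017).

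Marella et al. (2015) discretize one variable, given its known parents, using the Kullback-Leibler divergence. They end with the problem of discretizing several variables without changing the association structure, and they name discretizing while learning as one way to proceed when the structure is unknown. This raises the question of whether a discretization chosen for its fit leaves the structure recoverable.

The discrete consistency theorem does not answer it, because the intervals depend on the data and their number grows with the sample. Corcoran et al. (2014) obtain recovery results for the Friedman-Goldszmidt score when an exactly correct finite discretization exists. Suzuki (2015) studies consistency for a different score, which averages over a prescribed sequence of histograms. The dependence created by bins of prescribed width has been bounded under smoothness conditions (Neykov et al. (2021); Kim et al. (2022); Zhou and Zhang (2026)), and the idea that it is of second order in the bin width comes from this literature. We know of no earlier proof of consistency or inconsistency for the Friedman-Goldszmidt score when every finite discretization loses information.

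In this paper we treat faithful Gaussian networks without isolated nodes. We consider the global optimum of the score, with at most $\sqrt N$ intervals per variable, and prove the following.

- Recovery is guaranteed for all such networks with at most $q$ parents per node if and only if $q\le 3$.
- Under a bound on the correlations, the probability of recovery tends to either one or zero. A finite computation on the graph tells which.
- Each variable $v$ receives a number of intervals of order $(N/\log N)^{\alpha_v}$, where $\alpha_v$ is computed from the selected graph.
- Multiplying the penalty on parameters by $1+\eta|E|$, where $|E|$ is the number of edges and $\eta>0$ is arbitrary, gives recovery for all these networks.

The failure originates in the tails. A variable in a large table receives few intervals, and its outermost interval hides some of its variation. The resulting dependence can pay for a false edge in a smaller table.

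Section 2 defines the score and the criterion and proves the results. Section 3 applies the criterion to some graphs. Section 4 discusses what remains open.

## 2 The discretization score and a recovery criterion

Let $X=(X_v)_{v\in V}$ be a Gaussian vector with $p$ components, zero means, unit variances and nonsingular correlation matrix $(\rho_{uv})$. Throughout, $X$ is *faithful* to a DAG $G_0$ without isolated nodes: $X_A\perp X_B\mid X_S$ holds exactly when $S$ d-separates $A$ and $B$ in $G_0$. A *family* is a node together with its parents. We write $q$ for the largest number of parents in $G_0$, and $a=1/(q+3)$.

A DAG is an *I-map* if all its d-separations hold in $G_0$. It is *equivalent* to $G_0$ if it has the same d-separations.

A *discretization* $\beta=(\beta_v)$ divides the range of each $X_v$ into $k_v$ intervals. We write $X_F^\beta$ for the interval labels of the variables in $F$, and $K_F=\prod_{v\in F}k_v$. Given $N$ independent observations, let $\hat I$ denote empirical mutual information and put

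$$L(G,\beta)=\sum_v \hat I(X_v^\beta;X^\beta_{pa(v)}),\qquad \dim(G,\beta)=\sum_v (k_v-1)K_{pa(v)},\qquad \tau=\frac{\log N}{2N}.$$

For a DAG $G=(V,E)$ and a constant $\eta\ge0$, the score is

$$\mathrm{Sc}(G,\beta)=L(G,\beta)-\tau(1+\eta|E|)\dim(G,\beta)-\frac1N\Big(|E|\log p+\sum_v b(k_v)\Big). \tag{1}$$

Here $b(k)=\log k+(N-1)\mathbb H\big(\frac{k-1}{N-1}\big)$, and $\mathbb H$ is the binary entropy. For $\eta=0$, the quantity $-N\,\mathrm{Sc}$ is the description length of Friedman and Goldszmidt (1996), up to a term that does not involve $(G,\beta)$. Note that $0\le b(k+1)-b(k)=O(\log N)$ for $k\le\sqrt N$.

We denote by $(\hat G,\hat\beta)$ any maximizer of (1) over all DAGs and all discretizations with every $k_v\le\sqrt N$. The maximization depends only on ranks, so the results on $\hat G$ and on the $k_v$ also hold after strictly increasing transformations of the variables. We say that $G_0$ is *recovered* if, with probability tending to one, every maximizing graph is equivalent to $G_0$.

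Let $\mathcal F(G)$ be the collection of sets $\{v\}\cup S$ with $S\subseteq pa(v)$. Apart from singletons, this is the support of the characteristic imset of Studený et al. (2010). Expanding the products gives

$$\dim(G,\beta)=\sum_{F\in\mathcal F(G)}\prod_{v\in F}(k_v-1). \tag{2}$$

The members of $\mathcal F(G)\setminus\mathcal F(G_0)$ are called the *new sets* of $G$.

An edge $x\to y$ is *covered* if $pa(y)=pa(x)\cup\{x\}$. By Theorem 4 of Chickering (2002), every I-map $G$ can be reached from $G_0$, through I-maps, by adding edges and reversing covered edges. A covered reversal changes neither the d-separations nor $L$, $\mathcal F$ and $|E|$. Adding $x\to y$ when $y$ has parent set $S$ creates the new sets $\{x,y\}\cup S'$ with $S'\subseteq S$. For such an addition $X_x\perp X_y\mid X_S$, and by the chain rule

$$L(G,\beta)-L(G_0,\beta)=\sum_{\text{additions}}\hat I(X_x^\beta;X_y^\beta\mid X_S^\beta). \tag{3}$$

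Thus DAGs equivalent to $G_0$ have the same score as $G_0$, and all other I-maps have more edges.

The criterion is stated in terms of certain exponents. Their construction is a form of the progressive filling used for max-min fair allocations (Bertsekas and Gallager (1992)).

**Lemma 1.** *For every DAG $G$, the system*

$$2\alpha_v+\max_{F\in\mathcal F(G),\,F\ni v}\ \sum_{u\in F}\alpha_u=1,\qquad v\in V, \tag{4}$$

*has a unique solution $\alpha^G$. If $\kappa$ satisfies every equation up to an error $\varepsilon$, then $|\kappa_v-\alpha^G_v|\le C\varepsilon$ for all $v$, where $C$ depends only on $p$.*

*Proof.* Let a level $\theta$ increase from $0$, and let each coordinate equal $\theta$ until it is frozen. A set $F\in\mathcal F(G)$ *fires* when the sum of its coordinates plus $2\theta$ reaches $1$, and all its coordinates are then frozen. Let $\alpha$ be the final vector.

The set that freezes $v$ gives $2\alpha_v+\sum_F\alpha_u=1$. No set $F$ fires before the level $\max_F\alpha_u$, so $2\max_F\alpha_u+\sum_F\alpha_u\le1$. Hence (4) holds.

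We bound $|\kappa_v-\alpha_v|$ by induction, in increasing order of $\min(\kappa_v,\alpha_v)$. Both vectors solve (4) up to $\varepsilon$, and we use nothing else, so by symmetry we may suppose $\kappa_v\le\alpha_v$. Let $F$ attain the maximum for $\kappa$ at $v$. The equations for $u$ and $v$ give $\kappa_u\le\kappa_v+\varepsilon$ for all $u\in F$. Comparing the two vectors at $v$ gives

$$3(\alpha_v-\kappa_v)\le2\varepsilon+\sum_{u\in F\setminus\{v\}}(\kappa_u-\alpha_u).$$

A term with $\alpha_u\ge\kappa_v$ is at most $\varepsilon$, and the induction hypothesis bounds the others. Taking $\varepsilon=0$ gives uniqueness. □

From now on $\alpha=\alpha^{G_0}$. The largest families fire first, so $\min_v\alpha_v=a$, and $\alpha_v=a$ on every largest family. Since every node has a neighbour, (4) also gives $\alpha_v\le(1-a)/3$.

For an I-map $G$ not equivalent to $G_0$, let $\theta(G)$ be the smallest $\theta$ such that

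$$2\theta+\sum_{v\in F}\min(\alpha_v,\theta)=1\quad\text{for some new set }F\text{ of }G. \tag{5}$$

An *extension with pivot $z$* is a DAG $G$ obtained from an I-map $H$ by adding one edge $x\to y$, subject to two conditions. First, $z$ belongs to $S=pa_H(y)$. Second, in $G_0$ the node $z$ is d-connected to each of $x$ and $y$ given $S\setminus\{z\}$. The extension is *profitable* if $3\alpha_z<2\theta(G)$, that is, if

$$3\alpha_z+\sum_{v\in F}\min\Big(\alpha_v,\frac{3\alpha_z}2\Big)<1\quad\text{for every new set }F\text{ of }G. \tag{6}$$

Whether a profitable extension exists depends on $G_0$ alone. Informally, moving to $G$ costs about $\tau^{2\theta(G)}$ and captures a false dependence worth about $\tau^{3\alpha_z}$.

Finally, a positive vector $\gamma$ is *compatible* if

$$\rho_{uv}^2\gamma_v<\gamma_u\quad\text{for all }u\ne v. \tag{7}$$

Constant vectors are compatible. If $\gamma$ is compatible, so is $(\min(\gamma_v,\theta))_v$ for every $\theta>0$. By the bounds above, $\alpha$ is compatible if $\rho_{uv}^2<3/(q+2)$ for all $u\neq v$. It is compatible for arbitrary correlations if every node lies in a largest family.

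The recovery results are Theorem 9, Corollary 10 and Theorem 11. We reach them in three steps.

**Step 1** Show that $\hat G$ is an I-map, and find the number of intervals of each variable.

**Step 2** Bound, from above and below, the dependence created by the selected intervals.

**Step 3** Compare this dependence with the cost of additional edges.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the distribution, on $\eta$ and on fixed exponents, but not on $N$ or the sample. We write $A\asymp B$ for $cB\le A\le CB$, and we take $N$ large.

### 2.1 Step 1

Call *grid* the set of multiples of $N^{-3}$ with absolute value at most $3\sqrt{\log N}$. With probability tending to one, a grid point separates any two observed values of the same variable. A maximizer has no empty interval, since removing one improves the score. We may therefore assume that the cut points of $\hat\beta$ lie on the grid.

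A *grid variable* is a vector $X_F^\beta$, possibly empty, whose cut points lie on the grid.

**Lemma 2.** *With probability tending to one, the following holds for all grid variables $U,W,T$ and all $0<\delta\le1$. Let $n$ be the total number of their cut points, let $K$ be the number of possible values of $(U,W,T)$, and put $I=I(U;W\mid T)$. Then*

$$|\hat I(U;W\mid T)-I|\le\delta I+\frac CN\Big(K+\frac{n\log^2N}{\delta}\Big).$$

*Proof.* Put $h=\log\frac{P(U,W,T)P(T)}{P(U,T)P(W,T)}$, so that $I=Eh$, and let $\bar h$ be its sample mean. Let $d(\cdot)$ denote the Kullback-Leibler divergence of an empirical law from the true one. Then

$$\hat I-\bar h=[d(U,W,T)-d(U,T)]-[d(W,T)-d(T)],$$

and both brackets lie between $0$ and $d(U,W,T)$. Agrawal (2020) proves that $Ee^{\lambda Nd}\le(1-\lambda)^{-(K-1)}$ for $K$ categories and $0\le\lambda<1$. With $\lambda=1/2$ we get $N|\hat I-\bar h|\le2t+2K$, except with probability $e^{-t}$.

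Every grid box has probability at least $N^{-C}$, so $|h|\le C\log N$. The inequality $r\log^2r\le C(1+|\log r|)(r\log r-r+1)$, applied to $r=e^h$, then gives $Eh^2\le CI\log N$. By Bernstein's inequality, except with probability $2e^{-t}$,

$$|\bar h-I|\le C\sqrt{tI\log N/N}+Ct\log N/N.$$

At most $N^{4n}$ triples have $n\ge1$ cut points. Take $t=5n\log N$ and sum the error probabilities. □

We work on this event from now on, and use $\delta=1/2$ unless stated otherwise. If $F$ has at least two nodes, each with at least $N^c$ intervals, then $\log^2N\sum_{v\in F}k_v\le K_F$. For such sets the last term in Lemma 2 is $O(K_F/N)$.

Let $\varphi$ be the standard normal density. For an interval $J$, let $P(J)$ be its normal probability and $r_J$ its distance from $0$. Let $m_J$ and $\sigma_J^2$ be the conditional mean and variance on $J$. We use the standard bounds

$$\sigma_J\le\min\Big(1,|J|,\frac C{1+r_J}\Big),\quad |m_J|\le r_J+1,\quad \frac{\varphi(r_J)}{P(J)}\le\frac1{\sigma_J},\quad E[(X_v-m_J)^4\mid J]\le C\sigma_J^4. \tag{8}$$

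The last two bound the maximum of the conditional density and its fourth moment, and hold for every log-concave law (Lovász and Vempala (2007)).

Put $e(J)=P(J)\sigma_J^2$ and $D(\beta_v)=\sum_Je(J)$, the sum being over the intervals of $\beta_v$. For every bounded interval $J'\subseteq J$,

$$e(J)\ge\frac{|J'|^3}{12}\inf_{J'}\varphi. \tag{9}$$

Intersecting the intervals with $[-1,1]$ gives $D(\beta_v)\ge c/k_v^2$. Conversely, an optimal $k$-level quantizer has $D\le C/k^2$ (Graf and Luschgy (2000)). For $k\le\sqrt N$ this bound survives moving each cut point to the nearest grid point. If some cut points coincide we add others, and we call the result the *standard* discretization with $k$ intervals.

**Lemma 3.** *(a) Let $u\ne v$ and $\rho_{uv}\ne0$. Suppose that $s$ splits $J$ into two parts of conditional probability at least $1/3$, and that $|t-\rho_{uv}m_J|\le1$. Then*

$$I\big(1_{\{X_v>s\}};1_{\{X_u>t\}}\mid X_v\in J\big)\ge c\sigma_J^2 .$$

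*(b) For all $v$ and $\beta_v$, we have $I(X_v;X_{V\setminus\{v\}}\mid X_v^\beta)\asymp D(\beta_v)$.*

*Proof.* (a) The function $g(x)=P(X_u>t\mid X_v=x)$ is monotone, and $|g'|\ge c$ on $[m_J-3,m_J+3]$. Chebyshev's inequality gives $|s-m_J|\le2$. By the density bound in (8), $P(X_v>s+\sigma_J/6\mid J)\ge1/6$. Hence the means of $g$ on the two parts of $J$ differ by at least $c\sigma_J$. The conditional covariance of the indicators is then at least $c\sigma_J$ in absolute value, and Pinsker's inequality applies.

(b) For the lower bound, apply (a) on each interval, with $u$ a neighbour of $v$ in $G_0$. For the upper bound, the information given $J$ is at most the mean divergence of the law of $X_{V\setminus\{v\}}$ given $X_v$ from its law given $X_v=m_J$. These Gaussian laws differ by a shift, so this mean is at most $C\sigma_J^2$. □

**Lemma 4.** *Let $\beta$ be a grid discretization with all $k_u\ge N^c$. Obtain $\beta'$ by replacing $\beta_v$ with the standard discretization with $k\le k_v$ intervals. Then, for every $G$,*

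$$L(G,\beta)-L(G,\beta')\le\frac C{k^2}+\frac CN\max_{F\in\mathcal F(G),\,F\ni v}K_F .$$

*Proof.* Only the terms of families $F\ni v$ with $|F|\ge2$ change. Pass through the common refinement of $\beta_v$ and $\beta'_v$. By the chain rule, each such term decreases by at most $\hat I(X_v^\beta;X^\beta_{F\setminus\{v\}}\mid X_v^{\beta'})$. The population value of this quantity is at most $C/k^2$ by Lemma 3(b), and Lemma 2 applies with $K\le2K_F$. □

For a maximizer, define the *price* of an interval of $v$ as

$$\pi_v=\tau\max_{F\in\mathcal F(\hat G),\,F\ni v}K_{F\setminus\{v\}}.$$

By (2), if all $k_u\ge2$, each interval added to or removed from $\hat\beta_v$ changes the penalty in (1) by an amount $\asymp\pi_v$.

**Theorem 5.** *Let $\eta\ge0$. With probability tending to one, every maximizer has the following properties.*

*(a) $\hat G$ is an I-map, and $D(\hat\beta_v)\le N^{-c}$ for all $v$.*

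*(b) Each $v$ has a partner $u\ne v$ with this property: if $J$ is an interval of $\hat\beta_v$, and $\hat\beta_u$ has a cut point within distance $1$ of $\rho_{uv}m_J$, then $e(J)\le C\pi_v$.*

*(c) For all $v$, $k_v\asymp\tau^{-\alpha_v^{\hat G}}$ and $\pi_v\asymp\tau^{3\alpha_v^{\hat G}}$.*

*Proof.* (a) Let $\bar L$ be the population version of $L$. Let $\mathcal T(\cdot)$ be the divergence of a joint law from the product of its marginals. By data processing,

$$\bar L(G,\beta)\le\sum_vI(X_v;X_{pa(v)})\le\mathcal T(X),$$

and the second inequality is strict unless $G$ is an I-map. Moreover, for each $v$, Lemma 3(b) gives

$$\bar L(G,\beta)\le\mathcal T(X^\beta)\le\mathcal T(X_v^\beta,X_{V\setminus\{v\}})\le\mathcal T(X)-cD(\beta_v).$$

Apply Lemma 2 with $\delta=N^{-1/4}$ to each term of $L$. Terms with $k_v=1$ vanish, and the others have $K\le2\dim$. Hence

$$|L-\bar L|\le CN^{-1/4}\log^2N+C\dim/N .$$

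In particular, $\mathrm{Sc}\le\bar L+N^{-c}$.

Now take $G_0$ with standard discretizations having $k=\lceil N^{1/(2p)}\rceil$ intervals. Discretizing one variable at a time and using Lemma 3(b), we get $\bar L\ge\mathcal T(X)-C/k^2$. This pair thus has score at least $\mathcal T(X)-N^{-c}$. Therefore $\bar L(\hat G,\hat\beta)\ge\mathcal T(X)-N^{-c}$, which proves (a). It follows that all $k_v\ge N^c$.

Next replace $\hat\beta_v$ by the standard discretization with $\lceil k_v/2\rceil$ intervals. Optimality and Lemma 4 give $c\pi_vk_v\le Ck_v^{-2}+C\pi_vk_v/\log N$, so

$$\pi_vk_v^3\le C. \tag{10}$$

Hence $k_v\le CN^{1/3}$, and adding a cut point does not violate the bound $\sqrt N$.

(b) If $X_v$ is correlated with a parent of $v$ in $\hat G$, call that parent $u$ and put $R=\emptyset$.

Otherwise, since $\hat G$ is an I-map, $X_v$ is independent of its predecessors in a topological order. Let $u$ be the first node other than $v$ that is correlated with $X_v$, and put $R=pa(u)\setminus\{v\}$. Then $X_R$ is independent of $X_v$. Also $v\in pa(u)$, because $X_u$ is a linear function of its parents plus a noise independent of its predecessors.

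In both cases $\{u,v\}\cup R\in\mathcal F(\hat G)$, so $\pi_v\ge\tau k_uK_R\ge K_R\log^2N/N$.

If $P(J)\le1/N$ there is nothing to prove. Otherwise split $J$ at a grid point $s$ into parts of conditional probability at least $1/3$. Let $T$ be the label of $X_v$ defined by the endpoints of $J$, and let $U$ be its refinement by $s$. Let $t$ be the cut point of $\hat\beta_u$ in the statement.

The split decreases no term of $L$. By the chain rule, it increases the term of $v$ in the first case, and the term of $u$ in the second, by at least

$$\hat I(U;1_{\{X_u>t\}}\mid T)-\hat I(U;X_R^{\hat\beta}\mid T).$$

The population values of these two terms are at least $c\,e(J)$, by Lemma 3(a), and zero, respectively. By Lemma 2 the increase is at least $c\,e(J)-C\pi_v$. The penalty rises by at most $C\pi_v$, so optimality gives (b).

(c) If $J$ meets $[-1,1]$, then $|m_J|\le2$. By (a) and (9), every point of $[-2,2]$ is within distance $1$ of a cut point of the partner. Thus (b) and (9) give $|J\cap[-1,1]|\le C\pi_v^{1/3}$, and hence $\pi_vk_v^3\ge c$.

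Together with (10), this says that $\pi_vk_v^3=\tau k_v^2\max_{F\ni v}K_F\asymp1$. The numbers $\log k_v/\log(1/\tau)$ therefore solve (4) for $\hat G$ up to an error $C/\log N$. Lemma 1 completes the proof. □

### 2.2 Step 2

Theorem 5(b) controls an interval in the tail only where the partner has cut points. The next lemma shows that these reach far enough.

**Lemma 6.** *Let $\gamma$ be a fixed compatible vector. On the event of Theorem 5, if $\gamma\le\alpha^{\hat G}$, then $e(J)\le C\tau^{3\gamma_v}$ for every $v$ and every interval $J$ of $\hat\beta_v$.*

*Proof.* Put $R_v=\sqrt{6\gamma_v\log(1/\tau)}$. Let $\ell_v$ be the infimum of $|\zeta|$ over the points $\zeta$ that have no cut point of $\hat\beta_v$ within distance $1$. By Theorem 5(a) and (9), $\ell_v\ge c\sqrt{\log N}$.

Choose $v$ minimizing $\ell_v/R_v$, and let $u$ be its partner. By (7),

$$\ell_u\ge\ell_v\sqrt{\gamma_u/\gamma_v}>|\rho_{uv}|(\ell_v+2).$$

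Some interval $J$ of $\hat\beta_v$ contains $[\zeta-1,\zeta+1]$ with $|\zeta|\le\ell_v+1$. It has $|m_J|\le\ell_v+2$, so Theorem 5(b) applies to it. With (9) and Theorem 5(c), we obtain

$$c\,\varphi(\ell_v+2)\le e(J)\le C\tau^{3\gamma_v}.$$

Thus $\ell_v\ge(1-o(1))R_v$. By the choice of $v$, this holds at every node.

Now take any $v$, its partner $u$, and any interval $J$ of $\hat\beta_v$. If $r_J>R_v$, then $e(J)\le P(J)\le\tau^{3\gamma_v}$. Otherwise $|\rho_{uv}m_J|\le|\rho_{uv}|(R_v+1)<\ell_u$ by (7), and Theorem 5(b) applies. □

**Lemma 7.** *Let $A,B,Z$ be disjoint sets with $X_A\perp X_B\mid X_Z$. Suppose that, for each $z\in Z$, all intervals of $\beta_z$ satisfy $e(J)\le\varepsilon_z\le1/2$. Then*

$$I(X_A;X_B\mid X_Z^\beta)\le C\sum_{z\in Z}\frac{\varepsilon_z}{\sqrt{\log(1/\varepsilon_z)}} .$$

*Proof.* After invertible linear maps, $X_A$ and $X_B$ become $U=MX_Z+\xi$ and $W=M'X_Z+\xi'$. Here $\xi$ and $\xi'$ are standard Gaussian vectors, independent of each other and of $X_Z$.

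Condition on a cell $X_Z\in Q=\prod_zJ_z$. The law of $X_Z$ is then strongly log-concave with a constant that does not depend on $Q$, and it remains so given $U$. By the Bakry-Émery theorem, such laws and their Lipschitz images satisfy logarithmic Sobolev and Poincaré inequalities with uniform constants (Bakry et al. (2014)).

Differentiating the conditional densities gives

$$\nabla_u\log f(u\mid w)-\nabla_u\log f(u)=M\big(E[X_Z\mid u,w]-E[X_Z\mid u]\big).$$

The Jacobian of $w\mapsto E[X_Z\mid u,w]$ is $\mathrm{Cov}(X_Z\mid u,w)M'^{\top}$. Apply the logarithmic Sobolev inequality to the law of $U$, then the Poincaré inequality to the law of $W$ given $U$, and finally Jensen's inequality. Conditionally on $Q$,

$$I(U;W)\le C\,E\big|E[X_Z\mid U,W]-E[X_Z\mid U]\big|^2\le C\,E\|\mathrm{Cov}(X_Z\mid U,W)\|^2\le C\sum_zE(X_z-m_{J_z})^4 .$$

Averaging over $Q$ and using (8), the information is at most $C\sum_z\sum_JP(J)\sigma_J^4$.

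Fix $z$, and write $\varepsilon=\varepsilon_z$ and $\Lambda=\log(1/\varepsilon)$. Put $J$ in class $j$ if $j\le r_J^2/2<j+1$. The classes with $j\ge\Lambda$ have total probability at most $2\varepsilon$, so by (8) they contribute at most $C\varepsilon/\Lambda^2$.

In any class $j$, all but at most two intervals lie in $\{\sqrt{2j}\le|x|\le\sqrt{2j+2}\}$. By (8), the sum of $\sigma_J$ over the class is therefore at most $C/\sqrt{j+1}$. Also by (8), $\sigma_J^3\le e(J)/\varphi(r_J)\le Ce^{j-\Lambda}$. Since $P(J)\sigma_J^4\le\varepsilon\sigma_J^2$, the classes with $j<\Lambda$ contribute at most

$$C\varepsilon\sum_{0\le j<\Lambda}\frac{e^{(j-\Lambda)/3}}{\sqrt{j+1}}\le\frac{C\varepsilon}{\sqrt\Lambda}.\qquad\square$$

The logarithmic factor in Lemma 7 settles the boundary cases of the criterion, including that of three parents. For the lower bound, the outermost interval of the pivot is enough.

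**Lemma 8.** *Suppose that $X_x\perp X_y\mid X_S$, and that $z\in S$ has a nonzero coefficient in the regressions of both $X_x$ and $X_y$ on $X_S$. There are $c_0,t_0>0$ with the following property. Let the largest cut point of $\beta_z$ be $t\ge t_0$. Suppose that, for each $u\in(\{x,y\}\cup S)\setminus\{z\}$, all intervals of $\beta_u$ meeting $B_u=[\rho_{uz}t-1,\rho_{uz}t+1]$ have length at most $c_0/t^2$. Then*

$$I(X_x^\beta;X_y^\beta\mid X_S^\beta)\ge c\,P(X_z>t)/t^4 .$$

*Proof.* Put $S'=S\setminus\{z\}$. Consider the cells $Q=(t,\infty)\times Q'$ of $X_S$ such that $Q'$ meets $\prod_{u\in S'}B_u$. Given $X_z>t$, we have $X_z\le t+1$ with probability at least $1/2$. The vector $(X_u-\rho_{uz}X_z)_{u\in S'}$ is a nondegenerate Gaussian independent of $X_z$. Hence these cells have total probability at least $cP(X_z>t)$.

Fix such a cell. Given $X_{S'}=s'\in Q'$, the variable $X_z$ is Gaussian with a fixed variance and mean $\lambda t+O(1)$. Here $\lambda<1$ is its squared multiple correlation with $X_{S'}$. After truncation to $(t,\infty)$, this law has density at most $Ct$, and its mass beyond $t+1$ tends to zero as $t$ grows. The same is true of the mixture over $s'$. So two independent draws $Z_1,Z_2$ from the law of $X_z$ given $Q$ satisfy

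$$P\big(Z_1,Z_2\le t+1,\ |Z_1-Z_2|\ge c/t\big)\ge1/2. \tag{11}$$

Choose cut points $t_x\in B_x$ and $t_y\in B_y$. Put $g_x(s)=P(X_x>t_x\mid X_S=s)$, and define $g_y$ likewise. By conditional independence, the covariance of $1_{\{X_x>t_x\}}$ and $1_{\{X_y>t_y\}}$ given $Q$ equals that of $g_x(X_S)$ and $g_y(X_S)$. Fixing the coordinates in $S'$ at a point of $Q'$ changes this covariance by at most $Cc_0/t^2$.

The resulting functions $\tilde g_x,\tilde g_y$ of $X_z$ are monotone. At the point $(\rho_{uz}t)_{u\in S}$, the regression of $X_x$ equals $\rho_{xz}t$, and similarly for $y$. Hence both derivatives have absolute value at least $c$ on $[t,t+1]$. By (11), the covariance of $\tilde g_x$ and $\tilde g_y$ has absolute value

$$\tfrac12E\big[\,|\tilde g_x(Z_1)-\tilde g_x(Z_2)|\,|\tilde g_y(Z_1)-\tilde g_y(Z_2)|\,\big]\ge c/t^2 .$$

The constants are uniform in $c_0\le1$. For small $c_0$, Pinsker's inequality gives information at least $c/t^4$ on each cell considered. □

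### 2.3 Step 3

**Theorem 9.** *Let $X$ be a nondegenerate Gaussian vector, faithful to a DAG $G_0$ without isolated nodes. Let $(\hat G,\hat\beta)$ maximize the Friedman-Goldszmidt score, that is (1) with $\eta=0$, subject to $k_v\le\sqrt N$.*

*(i) If $\alpha$ is compatible and there is no profitable extension, then $G_0$ is recovered.*

*(ii) If no node has more than three parents, then $G_0$ is recovered, whatever the correlations.*

*(iii) Suppose that there is a profitable extension, and that either $\alpha$ is compatible or the pivot lies in a largest family of $G_0$. Then, with probability tending to one, every $\hat G$ is an I-map with more edges than $G_0$.*

*In particular, if $\rho_{uv}^2<3/(q+2)$ for all $u\ne v$, or if every node lies in a largest family, then $G_0$ is recovered if and only if there is no profitable extension.*

*Proof.* We begin with (i) and (ii). Put $\gamma=\alpha$ in case (i) and $\gamma\equiv a$ in case (ii). Suppose that $\hat G$ is not equivalent to $G_0$. It is an I-map by Theorem 5. Write $\hat\theta=\theta(\hat G)$ and $\beta=\hat\beta$.

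The filling processes of Lemma 1 for $\hat G$ and $G_0$ agree up to the level $\hat\theta$, at which a new set first fires. This has two consequences. The compatible vector $\gamma'_v=\min(\gamma_v,\hat\theta)$ satisfies $\gamma'\le\alpha^{\hat G}$. Also, the set that fires has $\sum_F\alpha_v^{\hat G}=1-2\hat\theta$, so by Theorem 5(c)

$$\Pi:=\tau\max_{F\text{ new}}K_F\ge c\,\tau^{2\hat\theta}.$$

Since $\mathrm{Sc}(\hat G,\beta)\ge\mathrm{Sc}(G_0,\beta)$, formula (2) shows that the sum (3) is at least $c\Pi$. By Lemma 2, each of its terms is at most twice its population value plus $C\Pi/\log N$. Hence some addition satisfies

$$I(X_x^\beta;X_y^\beta\mid X_S^\beta)\ge c\,\tau^{2\hat\theta}. \tag{12}$$

We now locate a pivot. Let $S_1\subseteq S$ be the set of nodes with nonzero coefficient in the regression of $X_y$ on $X_S$, and put $A=\{x\}\cup(S\setminus S_1)$. Let $Z\subseteq S_1$ be the set of nodes with nonzero coefficient in the regression on $X_{S_1}$ of at least one variable in $A$. Put $B=\{y\}\cup(S_1\setminus Z)$.

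We have $X_A\perp X_y\mid X_{S_1}$ and $X_A\perp X_{S_1\setminus Z}\mid X_Z$, so $X_A\perp X_B\mid X_Z$. There are finitely many possible vectors $\gamma'$, so Lemma 6 applies with a uniform constant. The chain rule, data processing and Lemma 7 give

$$I(X_x^\beta;X_y^\beta\mid X_S^\beta)\le I(X_A;X_B\mid X_Z^\beta)\le\frac C{\sqrt{\log N}}\sum_{z\in Z}\tau^{3\gamma'_z}. \tag{13}$$

Comparing (12) and (13), some $z\in Z$ has $3\gamma'_z<2\hat\theta$. This forces $\gamma'_z=\gamma_z$.

Choose $x'\in A$ whose regression on $X_{S_1}$ involves $z$. Take the graph just before the addition and reduce the parents of $y$ to $S_1$. The law of $X$ still factorizes, so the result $H$ is an I-map. Let $G$ be $H$ with the edge $x'\to y$ added. It is a subgraph of the graph just after the addition, so it is acyclic and $\mathcal F(G)\subseteq\mathcal F(\hat G)$. Nonzero regression coefficients imply d-connection. Hence $G$ is an extension with pivot $z$, and

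$$3\gamma_z<2\hat\theta\le2\theta(G). \tag{14}$$

In case (i), this extension is profitable, a contradiction. In case (ii), $a\ge1/6$, and the new set $\{x',y\}\cup S_1$ has at least three nodes. For this set the left side of (5) at $\theta=3a/2$ is at least $6a\ge1$. Thus $2\theta(G)\le3a$, which contradicts (14).

We turn to (iii). Let $G,H,x,y,S,z$ describe the profitable extension. Put $\gamma=\alpha$ if $\alpha$ is compatible, and $\gamma\equiv a$ otherwise. In both cases $\gamma$ is compatible, $\gamma\le\alpha$ and $\gamma_z=\alpha_z$. We can therefore fix $\mu$ and $\theta$ with

$$3\alpha_z<\mu<2\theta<2\theta(G),\qquad \rho_{uz}^2\mu<3\gamma_u\quad(u\ne z). \tag{15}$$

Suppose that some $\hat G$ is equivalent to $G_0$. Then $(G_0,\hat\beta)$ is a maximizer, and $k_v\asymp\tau^{-\alpha_v}$. We construct a pair with a higher score.

Obtain $\beta'$ from $\hat\beta$ by giving each $v$ with $\alpha_v>\theta$ the standard discretization with $\lceil\tau^{-\theta}\rceil$ intervals. The pivot is left unchanged. For a changed node $v$ and $v\in F\in\mathcal F(G_0)$, equation (4) gives $\tau K_F\le C\tau^{2\alpha_v}\le C\tau^{2\theta}$. Applying Lemma 4 one node at a time, $L(G_0,\cdot)$ decreases by at most $C\tau^{2\theta}$, and the penalty does not increase.

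Since $\theta<\theta(G)$, every new set of $G$ has $\tau K_F\le C\tau^{2\theta}$ under $\beta'$. Moreover $L(H,\beta')\ge L(G_0,\beta')$ by (3). Using (2), and Lemma 2 for the new set $\{x,y\}\cup S$, we get

$$\mathrm{Sc}(G,\beta')-\mathrm{Sc}(G_0,\hat\beta)\ge\tfrac12I(X_x^{\beta'};X_y^{\beta'}\mid X_S^{\beta'})-C\tau^{2\theta}. \tag{16}$$

Let $t$ be the largest cut point of $\hat\beta_z$. It tends to infinity by Theorem 5(a). Define $\zeta$ by $P(X_z>\zeta)=\tau^\mu$, so that $\zeta^2\le2\mu\log(1/\tau)$. By Markov's inequality, with probability tending to one, the fraction of observations with $X_z>\zeta$ is at most $\tau^\mu\log N$.

If $t\ge\zeta$, deleting $t$ would lower each term of $L$ by at most $\mathbb H(\tau^\mu\log N)=o(\tau^{3\alpha_z})$. It would also save a penalty of order $\pi_z\asymp\tau^{3\alpha_z}$. By optimality, $t<\zeta$.

Let $u\ne z$. Every interval of $\beta'_u$ has $e(J)\le C\tau^{\min(3\gamma_u,2\theta)}$. This follows from Lemma 6 if $u$ was unchanged, and from the bound on $D$ otherwise. On the range $|s|\le|\rho_{uz}|\zeta+2$ we have $\varphi(s)\ge\tau^{\rho_{uz}^2\mu+o(1)}$. By (9) and (15), each interval meets this range in a set of length at most $N^{-c}$. The range contains $B_u$ with a margin of $1$, so every interval meeting $B_u$ has length at most $N^{-c}$.

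By faithfulness, $z$ has a nonzero coefficient in both regressions of Lemma 8. Since $t^2\le C\log N$, that lemma applies. The right side of (16) is then at least $c\tau^\mu/\log^2N-C\tau^{2\theta}$, which is positive. This contradicts optimality. By Theorem 5(a), every $\hat G$ is therefore an I-map not equivalent to $G_0$, and so it has more edges. □

**Corollary 10.** *With at most $\sqrt N$ intervals per variable, the Friedman-Goldszmidt score recovers every faithful Gaussian network with no isolated nodes and at most $q$ parents per node if and only if $q\le3$.*

*Proof.* Sufficiency is Theorem 9(ii). For necessity, take the five-node graph with edges $z\to x$ and $z\to y$, together with an edge from each of $x,y,z,u$ to $w$. All its exponents equal $1/7$. Adding $x\to y$ gives an extension with pivot $z$ and new sets $\{x,y\}$ and $\{x,y,z\}$. The left side of (6) is at most $6/7$. By Theorem 9(iii), recovery fails for every faithful Gaussian distribution on this graph. Almost all choices of its parameters are faithful (Spirtes et al. (2000)). □

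**Theorem 11.** *Let $X$ be a nondegenerate Gaussian vector, faithful to a DAG $G_0$ without isolated nodes. For every $\eta>0$, maximizing (1) subject to $k_v\le\sqrt N$ recovers $G_0$. Moreover, with probability tending to one, $k_v\asymp(N/\log N)^{\alpha_v}$ for all $v$.*

*Proof.* Suppose that the I-map $\hat G$ is not equivalent to $G_0$. Put $\hat a=\min_v\alpha_v^{\hat G}$ and $\Pi=\tau\dim(\hat G,\hat\beta)$. By (2), (4) and Theorem 5(c), $\Pi\ge c\tau^{2\hat a}$. Since $\hat G$ has more edges than $G_0$, its penalty at $\hat\beta$ exceeds that of $G_0$ by at least $\eta\Pi$.

On the other hand, apply Lemmas 2, 6 and 7 with the compatible vector $\gamma\equiv\hat a$. They bound the gain (3) by $C\tau^{3\hat a}+C\Pi/\log N=o(\Pi)$. This contradicts optimality. The numbers of intervals follow from Theorem 5(c). □

## 3 Some examples

Table 1 applies the criterion to five graphs. Each conclusion concerns the original score and holds for every faithful Gaussian distribution on the graph, with no bound on the correlations.

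| | Graph $G_0$ | Added edge | $3\alpha_z$ | $2\theta(G)$ | Recovered |
|---|---|---|---|---|---|
| 1 | $u_1,u_2,u_3\to z\to y$ | $u_1\to y$ | $1/2$ | $4/9$ | yes |
| 2 | $u_1,\dots,u_4\to z\to y$ | $u_1\to y$ | $3/7$ | $10/21$ | no |
| 3 | The graph of Corollary 10 | $x\to y$ | $3/7$ | $4/7$ | no |
| 4 | $u_1,\dots,u_q\to y$, any $q$ | no extension | – | – | yes |
| 5 | Complete DAG on $p\ge3$ nodes, less the edge between its last two nodes | that edge | $\frac3{p+1}$ | $\frac2{p+2}$ | yes |

Table 1: Exponents of the gain and of the cost of a false edge

Graph 1 is covered by Theorem 9(ii). In graph 2, $\alpha_y=2/7$ and all other exponents are $1/7$. For the new set $\{u_1,z,y\}$, equation (5) reads $2/7+3\theta=1$. Thus $2\theta(G)=10/21>3/7$, and the pivot lies in the largest family. Recovery can therefore fail even when the skeleton is a tree.

In graphs 4 and 5 every node lies in a largest family, so $\alpha$ is compatible. In graph 4, every conditional independence involves only the mutually independent parents, so there is no pivot. In graph 5, every extension has $V$ as a new set and is not profitable. Hence, beyond three parents, the number of parents alone does not decide recovery.

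## 4 Conclusions and future work

For faithful Gaussian networks without isolated nodes, discretizing while learning asymptotically asserts no false independence, but it can lose true ones. An interval is priced by the largest table containing its variable, while a false edge is priced by the tables that it enlarges. Criterion (6) compares the two. The surcharge in Theorem 11 makes every edge bear a fixed fraction of the cost of the whole network, and this is enough for recovery.

Three questions remain. The first concerns graphs with $q\ge4$ and correlations so strong that $\alpha$ is not compatible. There we have proved failure when a profitable extension has its pivot in a largest family, but we do not know whether criterion (6) is decisive in the other cases. The obstacle is that a finely discretized variable may have a partner whose cut points stop too early for Lemma 6.

The second is to treat isolated nodes, non-Gaussian copulas, and the mixtures of discrete and continuous variables considered by Marella et al. (2015).

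The third is practical. Our results are asymptotic and concern the global optimum. They do not say at what sample size false edges appear, or whether the alternating searches used in applications find them.
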